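# Exact Attribute Recommendation over Time Windows with Near-Linear Space and Sublinear Query Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute recommendation ranks the columns of a table by how much their value distributions differ between two subsets of the rows. The usual metric functions are the Kolmogorov–Smirnov test (KS-test) and the Chebyshev, Earth Mover and Euclidean distances. Sampling gives approximate answers quickly, but it degenerates to a scan when close scores must be separated. We ask whether an exact answer needs a scan if the two subsets are time windows and the table is indexed in advance.

It does not. For a column of $n$ rows, we give indexes of size $\tilde O(n)$, built in expected polynomial time, that return the exact score of any two windows. The worst-case query time is $\tilde O(n^{4/5})$ for the KS-test and the Earth Mover (total variation) distance, and $\tilde O(n^{10/13})$ for the Chebyshev distance. Under the Strong Set Disjointness conjecture for four sets, we also show that the optimal space for Earth Mover queries in time $T\le n^{2/3}$ is $(n/T)^4$, up to a factor $n^{o(1)}$. Under the same conjecture, all three metrics need polynomially more time at near-linear space than the Euclidean distance does.

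## 1 INTRODUCTION

An analyst who compares two periods, such as the week of a promotion and the preceding quarter, wants to know which attributes changed most. Attribute recommendation answers this by scoring each attribute with a distance between its two value distributions and returning the $k$ highest scores.

SeeDB [17], TopKAttr [18] and AFFAIR [2] speed up this task by sampling. The last supports four metric functions and settles for an approximate top-$k$ answer, because separating nearly equal scores can consume the whole table. The exact solution against which it is measured scans all selected rows.

Time windows are intervals in one fixed row order, so an index might avoid this scan. Two features of the metric functions stand in the way. First, the histograms are *normalized*, so adding one row to a window changes the contribution of every value in it. Second, the KS-test is *cumulative*, so one row changes the score at every threshold above its value. Because of the second feature, the standard block method for range queries gives no polynomial speed-up for the KS-test at near-linear space (Sec. 2.2).

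**Main contributions.** Tab. 1 lists our bounds for one attribute. To our knowledge, the first three rows give the first exact indexes for these metrics with near-linear space and query time $O(n^{1-\Omega(1)})$. The Euclidean row follows from standard techniques and is included for comparison.

**Table 1: Exact queries on two windows.** Upper bounds are unconditional and omit polylogarithmic factors. Lower bounds assume Conj. 1 and omit $n^{o(1)}$ factors.

| Metric | Space for time $T$ | Space lower bound | Time at space $\tilde O(n)$ | Time lower bound at space $\tilde O(n)$ |
|---|---|---|---|---|
| KS-test | $n+(n/T)^5$ | $n^4/T^{16/3}$ | $n^{4/5}$ | $n^{9/16}$ |
| Chebyshev | $n+(n/T)^{13/3}$ | $n^4/T^{16/3}$ | $n^{10/13}$ | $n^{9/16}$ |
| Earth Mover | $n+(n/T)^5$; $(n/T)^4$ if $T\le n^{2/3}$ | $(n/T)^4$ | $n^{4/5}$ | $n^{3/4}$ |
| Euclidean | $n+(n/T)^2$ | $(n/T)^2$ | $n^{1/2}$ | $n^{1/2}$ |

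The KS index stores the answers to a small number of other queries. A stored answer bounds the score at every threshold at once, and we prove that a few such bounds eliminate almost all thresholds of a new query. The optimal Earth Mover index uses the fact that one window alone determines the length ratios at which a value's contribution can change sign.

For $d$ attributes, we obtain exact top-$k$ answers in time $\tilde O(dn^{4/5})$ with space $\tilde O(dn)$, however close the scores are. With a larger exponent, still below one, this extends to range predicates on any fixed number of columns. The results are theoretical: we do not optimize preprocessing and we report no experiments.

## 2 PRELIMINARIES

### 2.1 Problem Statement

The $n$ rows are sorted by time. Fix an attribute and replace its values by their ranks in $[s]=\{1,\dots,s\}$, where $s\le n$. A *window* is a nonempty interval of rows. For a set $I$ of rows, let $c_I(v)$ count the occurrences of $v$ in $I$, and let $C_I(t)=\sum_{v\le t}c_I(v)$. For windows $I,J$, put
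$$x(v)=\frac{c_I(v)}{|I|}-\frac{c_J(v)}{|J|}.$$
We use the metric functions of [2]:
$$D_{KS}=\max_t\Big|\sum_{v\le t}x(v)\Big|,\qquad D_{CH}=\max_v|x(v)|,$$
$$D_{EM}=\tfrac12\sum_v|x(v)|=\sum_v x(v)^+,\qquad D_{EU}=\Big(\tfrac12\sum_v x(v)^2\Big)^{1/2}.$$
Here $y^+=\max(y,0)$. As in [2], the Earth Mover distance is the total variation distance.

**Definition 1 (Window Query).** *Given two windows $I,J$, return the metric function value as an exact rational number. For the Euclidean distance, return its square.*

**Definition 2 (Exact Top-$k$ Window Query).** *Given two windows and $k$, return $k$ attributes with the largest metric function values.*

We work on a word RAM with $\Theta(\log n)$-bit words and measure space in words. The notation $\tilde O$ hides polylogarithmic factors. All query algorithms are deterministic. Every index contains the column and a range-counting structure of size $\tilde O(n)$, which returns any $c_I(v)$ or $C_I(t)$ in time $\tilde O(1)$.

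### 2.2 Existing Solutions

**Counting every value.** Range counting answers a window query in time $\tilde O(s)$. This is no better than a scan when the support size is comparable to $n$.

**Block tables.** The following method is standard for range mode queries [5, 14]. Choose an integer $1\le T\le n$ and cut the rows into $B=\lceil n/T\rceil$ blocks of length $T$, the last possibly shorter. We use three terms throughout.

- The *cell* of a query $(I,J)$ is the tuple of four blocks containing its endpoints. There are at most $B^4$ cells.
- The *core* $I^\circ$ is the union of the blocks strictly between the end blocks of $I$. The core $J^\circ$ is defined likewise.
- A *fringe value* is a value occurring in one of the four end blocks. There are at most $4T$ of them.

The cores and fringe values depend only on the cell. For every other value $v$, we have $c_I(v)=c_{I^\circ}(v)$ and $c_J(v)=c_{J^\circ}(v)$. The method stores a summary for each cell and corrects the fringe values at query time.

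This suffices for the Euclidean distance. Store the $O(B^2)$ inner products between the prefix histograms at block boundaries. By bilinearity they give $\|c_{I^\circ}/|I|-c_{J^\circ}/|J|\|_2^2$, and correcting the fringe values takes time $\tilde O(T)$.

For the other metrics, the summary must cover all the length ratios in a cell, and there may be on the order of $T^2$ of them. For the KS-test, the fringe values also split $[s]$ into $\Theta(T)$ ranges that shift by different amounts. Even ignoring normalization, one stored maximum per range costs $B^4T\approx n^4/T^3$ words. This is near-linear only when $T$ is near $n$.

## 3 INDEXING THE METRIC FUNCTIONS

We begin with the KS-test and then treat the other metrics. Proofs are deferred to Sec. 5.

### 3.1 Pruning the KS-Test with Stored Answers

For a query $q=(I,J)$ and a threshold $t\in[s]$, define
$$\rho_q=\frac{|I|}{|J|},\qquad f_q(t)=C_I(t)-\rho_qC_J(t),\qquad M_q=\max_t f_q(t).$$
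Since $D_{KS}=\max\{M_{(I,J)}/|I|,\ M_{(J,I)}/|J|\}$, it suffices to compute $M_q$. We do so by binary search on the question "is $M_q>\theta$?"

**Slack.** The *slack* of $q$ is the function $g_q=M_q-f_q\ge0$. If another query $q'$ is stored together with $M_{q'}$, then $g_{q'}(t)$ can be evaluated in time $\tilde O(1)$. Every threshold with $f_q(t)>\theta$ satisfies
$$\theta-f_q(t)<g_{q'}(t),\tag{1}$$
because the left side is negative. Thresholds violating (1) can therefore be discarded.

**Pieces.** Fix a cell. Let $R=2^h$ be the least power of two with $R\ge\max(2,s/T)$. Partition $[s]$ into intervals, called *pieces*, by starting a new piece at every fringe value and at every value congruent to $1$ modulo $R$. There are at most $5T$ pieces, each with at most $R$ thresholds.

**Lemma 1.** *If $q,q'$ lie in the same cell and $\rho_q\ge\rho_{q'}$, then $g_q-g_{q'}$ is nondecreasing on each piece.*

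Thus the thresholds of a piece that satisfy (1) form a prefix or a suffix, which binary search finds in time $\tilde O(1)$.

**Reference lists.** Order the queries of the cell by decreasing $\rho_q$, breaking ties lexicographically. A *reference list* consists of $R-1$ distinct queries of the cell in this order, their values $M_{q'}$, and masks $z_1,\dots,z_R\in\{1,\dots,R-1\}$. Algo. 1 uses such a list, with $\oplus$ denoting bitwise exclusive or.

> **Algorithm 1: Threshold Test**
>
> **Input:** A reference list, a query $q$ of the same cell that is not in the list, and $\theta$
> **Output:** Whether $M_q>\theta$
>
> 1. Find the position of $q$ in the list by binary search. Number the list members and $q$, in order, as $q_0,\dots,q_{R-1}$, with $q=q_x$. The numbering is implicit.
> 2. For each piece, let $W$ be the whole piece and perform rounds $r=1,2,\dots$:
>    - If $|W|\le r$, evaluate $f_q$ on all of $W$ and finish this piece.
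>    - Otherwise, keep only those $t\in W$ that satisfy (1) for $q'=q_{x\oplus z_r}$.
> 3. Return yes if and only if some evaluated value exceeds $\theta$.

The output is correct for every reference list. The final evaluations on a piece are no more numerous than its rounds. The running time is therefore $\tilde O(T)$ to find the pieces, plus $\tilde O(1)$ per round.

### 3.2 Bounding the Number of Rounds

The next lemma is the key step. A *random mask* is obtained by choosing $\ell$ uniformly from $\{1,\dots,h\}$ and then an integer uniformly from $[2^{\ell-1},2^\ell)$.

**Lemma 2.** *Let $R=2^h\ge2$. Let $g_0,\dots,g_{R-1}$ be real functions on an interval of at most $R$ integers, with $g_x-g_y$ nondecreasing whenever $x<y$. Let $z_1,\dots,z_R$ be independent random masks.*

*For each $x$, start with $W_x$ equal to the whole interval. In round $r=1,2,\dots$, stop if $|W_x|\le r$. Otherwise, replace $W_x$ by $\{t\in W_x:g_x(t)<g_{x\oplus z_r}(t)\}$. If $\tau_x$ is the stopping round, then*
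$$\frac1R\sum_x\mathbb E[\tau_x]\le33h^4.$$

This bounds the average cost of a query when $\theta=M_q$. A logarithmic number of lists makes the bound hold for every query.

**Lemma 3.** *For each cell, one can construct in expected polynomial time $O(\log n)$ reference lists and a table of $O(R\log n)$ answers with the following property. For every query $q$ of the cell, either $M_q$ is in the table, or there is a list with which Algo. 1 uses at most $660h^4T$ rounds in total for every $\theta\ge M_q$.*

A query may abort every run that exceeds this budget. If all runs abort, it has learned that $\theta<M_q$.

**Theorem 1.** *For $1\le T\le n$, KS-test window queries can be answered in time $\tilde O(T)$ with space*
$$\tilde O\big(n+(n/T)^4(1+s/T)\big),$$
*which is at most $\tilde O(n+(n/T)^5)$.*

### 3.3 Extension to Other Metric Functions

Put $\lambda=|J|/|I|$, so that $|J|\,x(v)=\lambda c_I(v)-c_J(v)$. Within a cell, the non-fringe values contribute a piecewise linear function of $\lambda$ to the scaled Chebyshev or Earth Mover distance. Once frequent values are set aside, the breakpoints are fractions of small integers, and each fraction concerns only $O(B^3)$ cells.

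**Theorem 2.** *For $1\le T\le n$, window queries can be answered in time $\tilde O(T)$ with space $\tilde O(n+(n/T)^{13/3})$ for the Chebyshev distance, and with space $\tilde O(n+(n/T)^5)$ for the Earth Mover distance.*

For the Earth Mover distance we can avoid storing most breakpoints. The term of $v$ changes sign only where $\lambda c_{I^\circ}(v)$ is an integer. Over all values, there are at most $n$ such events in $(0,1]$, and they do not depend on $J$. It suffices to store the function at every $T$-th event.

**Theorem 3.** *For $1\le T\le n$, Earth Mover window queries can be answered in time $\tilde O(T)$ with space $\tilde O(n^2/T+(n/T)^4)$. For $T\le n^{2/3}$, this is $\tilde O((n/T)^4)$.*

## 4 EXACT TOP-$k$ QUERY PROCESSING

**Exact top-$k$ algorithm.** We index each attribute, compute all $d$ scores and select the $k$ largest. We can also allow *box predicates*, which are conjunctions of range conditions on $\nu$ columns fixed in advance.

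**Theorem 4.** *For each of the four metric functions, an index of size $\tilde O(dn)$ answers exact top-$k$ window queries in time $\tilde O(dn^{4/5})$. For any constant $\nu$, an index of size $\tilde O(dn)$ answers exact top-$k$ queries for two box predicates with nonempty selections in time $\tilde O(dn^{1-1/(4\nu+2)})$.*

**Limits of indexing.** In $\kappa$-set disjointness, a family of sets of total size $N$ is preprocessed. A query names $\kappa$ sets and asks whether they have a common element. The following conjecture is stated in [11] for $\kappa=2$ and in [3] for general $\kappa$.

**Conjecture 1 (Strong Set Disjointness).** *Fix $\kappa\ge2$, $0\le\gamma<1-1/\kappa$ and $\epsilon>0$. No data structure for $\kappa$-set disjointness has query time $\tilde O(N^\gamma)$ and space $O(N^{\kappa(1-\gamma)-\epsilon})$.*

**Theorem 5.** *Suppose window queries on one attribute can be answered in time $\tilde O(n^\delta)$ with space $\tilde O(n^\sigma)$, where $\delta\ge0$ and $\sigma\ge1$. Then Conj. 1 implies:*

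1. *$\sigma\ge2-2\delta$ for the Euclidean distance, using $\kappa=2$;*
2. *$\sigma\ge4-4\delta$ for the Earth Mover distance, using $\kappa=4$;*
3. *$\sigma\ge4-16\delta/3$ for the KS-test and the Chebyshev distance, using $\kappa=4$.*

## 5 THEORETICAL ANALYSIS

**Proof of Lem. 1.** Only the first value of a piece can be a fringe value. Hence $C_I-C_{I^\circ}$ and $C_J-C_{J^\circ}$ are constant on the piece, and there
$$g_q(t)-g_{q'}(t)=\text{constant}+(\rho_q-\rho_{q'})\,C_{J^\circ}(t).$$
The function $C_{J^\circ}$ is nondecreasing. □

**Proof of Lem. 2.** Each $W_x$ remains an interval, and $\tau_x\le R$. Let $A_r=\{x:\tau_x>r\}$ and $a_r=\mathbb E|A_r|$. Say that $x\in A_r$ is *cut* in round $r$ if $W_x$ loses at least a quarter of its elements in that round. Since $(3/4)^3<1/2$, each $x$ is cut at most $3h$ times.

Fix a power of two $m$ with $2\le m\le R/2$ and a round $r\in[m,2m)$. Condition on the earlier masks, which determine $A_r$ and the current intervals. We show that a large $A_r$ forces many cuts.

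*Labels.* For $x\in A_r$ we have $|W_x|>m$. We can therefore choose a multiple $t_x\in W_x$ of $m/2$ such that at least a quarter of $W_x$ lies on each side of $t_x$, counting $t_x$ on both sides. Call $t_x$ the label of $x$. There are at most $2R/m$ possible labels. If $t_x$ is discarded, then $x$ is cut.

Call a pair $x<y$ in $A_r$ a *conflict* if $t_x\ge t_y$. For a conflict, monotonicity rules out
$$(g_x-g_y)(t_x)<0<(g_x-g_y)(t_y).$$
So at least one member of the pair loses its label if it is compared with the other. Charge the conflict to such a member.

*Counting conflicts.* Let $Q$ range over the dyadic intervals of $\{0,\dots,R-1\}$ of size at least two, so that $\sum_Q|Q|=hR$. Let $\mu_Q$ be the largest $\mu$ for which the $\mu$-th largest label in the left half of $Q$ is at least the $\mu$-th smallest label in the right half. Labels are counted with multiplicity, and $\mu_Q=0$ if there is no such $\mu$.

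At least $\mu_Q^2$ conflicts join the two halves of $Q$. Deleting the $\mu_Q$ members with the largest labels on the left and the $\mu_Q$ with the smallest labels on the right removes all conflicts between the halves. Delete these members for all $Q$ simultaneously. The remaining labels are strictly increasing, so
$$|A_r|\le 2R/m+2\sum_Q\mu_Q.$$

*Counting cuts.* Two given indices in opposite halves of $Q$ are compared with probability $2/(h|Q|)$. Each index has exactly one partner in a round, so conflicts charged to the same index correspond to disjoint events. By the Cauchy–Schwarz inequality, the conditional expected number of cuts is at least
$$\frac2h\sum_Q\frac{\mu_Q^2}{|Q|}\ \ge\ \frac{2\big(\sum_Q\mu_Q\big)^2}{h^2R}\ \ge\ \frac{\big((|A_r|-2R/m)^+\big)^2}{2h^2R}.$$

*The recurrence.* Only members of $A_m$ are cut in rounds $m,\dots,2m-1$. Sum over these rounds, and apply Jensen's inequality and $a_r\ge a_{2m}$. This gives
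$$3h\,a_m\ \ge\ \frac{m\big((a_{2m}-2R/m)^+\big)^2}{2h^2R}.$$
With $b_m=ma_m/R$, we obtain $b_{2m}\le4+2\sqrt{6h^3b_m}$. Since $b_1,b_2\le2$, induction gives $b_m\le32h^3$ for all powers of two $m\le R$. Therefore
$$\sum_x\mathbb E[\tau_x]=R+\sum_{r=1}^{R-1}a_r\le R+\sum_{m=1,2,4,\dots,R/2}ma_m\le33h^4R.\qquad\square$$

**Proof of Lem. 3.** Let $\mathcal U$ be the set of queries not yet served, initially the whole cell. If $|\mathcal U|<R$, put their answers in the table and stop. Otherwise, choose a uniformly random $(R-1)$-subset $L\subseteq\mathcal U$ and independent random masks.

Let $q$ be uniform in $\mathcal U\setminus L$. Conditioned on the set $L\cup\{q\}$, the position of $q$ in that set is uniform. For $\theta=M_q$, condition (1) reads $g_q(t)<g_{q'}(t)$. By Lem. 1, the run of Algo. 1 on each piece is then the process of Lem. 2. The expected total number of rounds is at most $5T\cdot33h^4$.

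Apply Markov's inequality twice. With probability at least $1/2$ over $L$ and the masks, at least half of the queries $q\in\mathcal U\setminus L$ use at most $660h^4T$ rounds at $\theta=M_q$. This event can be checked in polynomial time, so we redraw until it occurs.

Increasing $\theta$ only shrinks the surviving intervals. The same bound therefore holds for these queries at every $\theta\ge M_q$. Keep the list, put the answers for $L$ in the table, and remove $L$ and the newly served queries from $\mathcal U$. Each repetition at least halves $\mathcal U$, whose initial size is at most $n^4$. □

**Proof of Thm. 1.** Store the lists and table of Lem. 3 for every cell, using $O(B^4R\log n)$ words. If $q$ is in the table, return its answer. Otherwise $q$ belongs to no list.

To decide whether $M_q>\theta$, run Algo. 1 with each list of the cell, aborting any run that needs more than $660h^4T$ rounds. If some run finishes, its answer is correct. If none finishes, Lem. 3 implies $M_q>\theta$. The decision takes time $\tilde O(T)$.

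Since $f_q(s)=0$, the number $|J|M_q$ is an integer in $[0,n^2]$. Hence $O(\log n)$ decisions determine it. □

**Proof of Thm. 2.** Call a value *heavy* if it occurs more than $B$ times in the column. There are at most $T$ heavy values. A query evaluates heavy and fringe values directly. Each remaining value gives a point $(i,j)=(c_{I^\circ}(v),c_{J^\circ}(v))\in\{0,\dots,B\}^2$ that depends only on the cell. It suffices to evaluate
$$\Phi(\lambda)=\max(\lambda i-j)\qquad\text{or}\qquad\Psi(\lambda)=\sum(\lambda i-j)^+$$
over these points, counted with multiplicity. The other sign in the Chebyshev distance is obtained by exchanging the windows.

Write $|I^\circ|=aT$ and $|J^\circ|=bT$. Call $\lambda\ge0$ *relevant* to the cell if the ray of slope $\lambda$ from the origin meets the square $[a,a+2]\times[b,b+2]$. The relevant numbers form an interval that contains the ratio of every query in the cell. A ray meets $O(B)$ of these squares, and each square belongs to $O(B^2)$ cells. So each $\lambda$ is relevant to $O(B^3)$ cells.

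For each cell, store the relevant positive breakpoints and the linear functions on the resulting subintervals. A query uses binary search. It remains to count the stored breakpoints.

Each positive breakpoint of $\Psi$ is one of the at most $B^2$ fractions $j/i$ with $1\le i,j\le B$. The total is $O(B^5)$.

At a positive breakpoint of $\Phi$, the maximizing point moves by a vector $(\Delta i,\Delta j)$ of positive integers, and the breakpoint equals $\Delta j/\Delta i$. Over all breakpoints of one cell, the numbers $\Delta i+\Delta j$ sum to at most $2B$. Hence at most $2B^{1/3}$ breakpoints per cell have $\Delta i+\Delta j>B^{2/3}$. All other breakpoints come from a fixed set of at most $B^{4/3}$ fractions. The total is
$$O\big(B^4\cdot B^{1/3}+B^{4/3}\cdot B^3\big)=O(B^{13/3}).\qquad\square$$

**Proof of Thm. 3.** By symmetry, assume $\lambda=|J|/|I|\le1$. As the fringe values can be corrected in time $\tilde O(T)$, it suffices to compute
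$$\sum_v\big(\lambda c_{I^\circ}(v)-c_{J^\circ}(v)\big)^+=\lambda\sum_{v\in V(\lambda)}c_{I^\circ}(v)-\sum_{v\in V(\lambda)}c_{J^\circ}(v),\tag{2}$$
where $V(\lambda)=\{v:c_{I^\circ}(v)\ge1,\ c_{J^\circ}(v)\le\lambda c_{I^\circ}(v)\}$.

*Events.* An event of $I^\circ$ is a pair $(v,j)$ with $1\le j\le c_{I^\circ}(v)$, located at $j/c_{I^\circ}(v)$. There are exactly $|I^\circ|\le n$ events. Sort them by location. The *checkpoints* of $I^\circ$ are $0$ and the location of every $T$-th event, so there are at most $B+1$ checkpoints.

Let $\lambda_0$ be the largest checkpoint not exceeding $\lambda$. Fewer than $T$ events lie in $(\lambda_0,\lambda]$. If $v\in V(\lambda)\setminus V(\lambda_0)$, then $(v,c_{J^\circ}(v))$ is one of these events. Thus the two sums in (2) at $\lambda_0$, together with the list of values having such an event, give the sums at $\lambda$ in time $\tilde O(T)$.

*Stored sums.* For each cell, store the two sums at every checkpoint that is relevant in the sense of the previous proof. Store them also at the last checkpoint before the relevant interval, if there is one.

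Fix the end blocks of $I$ and a checkpoint $\lambda_0\le1$. Relevance requires $\lambda_0a-2\le b\le\lambda_0(a+2)$. This allows at most five values of $b$, and hence $O(B)$ choices for the end blocks of $J$. The number of stored sums is $O(B^2\cdot B\cdot B)=O(B^4)$.

*Listing events.* If $T\le\sqrt n$, store the sorted events of every core. This takes $O(B^2n)=O(B^4)$ words.

If $T>\sqrt n$, start at each block boundary and add rows one at a time. Maintain the pairs (count, value) in a balanced search tree, keeping all versions by path copying. This takes $\tilde O(Bn)$ words and provides a tree for every core. A core has at most $\sqrt{2n}=O(T)$ distinct positive counts, which we enumerate by successor searches. For each count $i$ with $\lfloor\lambda i\rfloor>\lfloor\lambda_0i\rfloor$, we list all values with that count. These are exactly the values with an event in $(\lambda_0,\lambda]$, so the time is $\tilde O(T)$. □

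**Proof of Thm. 4.** For windows, take $T=\lceil n^{4/5}\rceil$ in Thms. 1 and 2 and in the Euclidean index of Sec. 2.2.

For boxes, sort the rows by each of the $\nu$ selection columns and cut each order into $B$ blocks. A cell now specifies $4\nu$ end blocks. The core of a box consists of the rows strictly between its end blocks in every order. There are at most $B^{4\nu}$ cells, each with $O(T)$ fringe values. A range tree in dimension $\nu+1$ supplies all counts in time $\tilde O(1)$ and space $\tilde O(n)$.

The proof of Thm. 1 uses only these properties and the polynomial number of queries. After adjusting the constant in the round budget, it gives space $\tilde O(n+B^{4\nu+1})$ and time $\tilde O(T)$.

For the other metrics, let each cell store how many non-heavy, non-fringe values have each pair of core counts in $\{0,\dots,B\}^2$. This gives space $\tilde O(n+B^{4\nu+2})$ and time $\tilde O(T+B^2)$. Take $T=\lceil n^{1-1/(4\nu+2)}\rceil$. □

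**Proof of Thm. 5 (1).** Concatenate the sets into a column. If the windows $I,J$ hold the sets $S_1,S_2$, then
$$2D_{EU}^2=\frac1{|I|}+\frac1{|J|}-\frac{2|S_1\cap S_2|}{|I||J|}.$$
One window query therefore decides disjointness. □

**Proof of Thm. 5 (2).** We compute the size of the intersection of four sets with $\tilde O(1)$ window queries on columns of total length $\tilde O(N)$.

*From sets to permutations.* The frequency of an element is the number of sets containing it. Split the universe into $O(\log N)$ classes by frequency, and treat them separately. Let $U$ be the class with frequencies in $[f,2f)$, where $f$ is a power of two. Then $u=|U|\le N/f$.

Assign each set independently to one of $f$ groups, uniformly at random. For a given element of $U$ and a given group, the number of sets in the group containing the element is binomial with mean below $2$. There are at most $N$ such pairs. By a union bound, some assignment makes all these numbers at most $L=O(\log N)$.

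For each group and each $\ell\le L$, give each element to the $\ell$-th set of the group that contains it, if there is one. Form a permutation of $U$ in which the elements given to each set are consecutive. We obtain $K=fL$ permutations $\pi_1,\dots,\pi_K$ with $Ku\le NL$. Each $S\cap U$ is a disjoint union of at most $L$ intervals of these permutations, whose positions we store.

An interval is a difference of two prefixes, and also a difference of two suffixes. By inclusion–exclusion, it suffices to compute
$$|(U\setminus P_1)\cap P_2\cap P_3\cap(U\setminus P_4)|\tag{3}$$
for arbitrary prefixes $P_j$ of permutations $\pi_{i_j}$, $j=1,\dots,4$.

*From permutations to windows.* Append $99u$ copies of a dummy value $\bot$ to each permutation, giving a string of length $\Lambda=100u$. Let $Z$ be the concatenation of these $K$ strings. The column is
$$\big(Z^{100}\,\bot^{150u}\,Z\big)\ \big(Z^{101}\big).$$
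In the first part, let $I$ start just after $P_1$ in the first copy of $Z$ and end just after $P_2$ in the last copy. Define $J$ in the second part in the same way from $P_3$ and $P_4$.

For $v\in U$, let $y_j$ be the indicator of $v\in P_j$. Put $A=100K+i_2-i_1$ and $A'=100K+i_4-i_3$. Then
$$c_I(v)=A+y_2-y_1,\qquad c_J(v)=A'+y_4-y_3,$$
$$|I|=(A+e)\Lambda,\qquad |J|=(A'+e')\Lambda,$$
where $|e-3/2|\le0.01$ and $|e'|\le0.01$. In particular, $\rho=|I|/|J|$ satisfies $|\rho-1|\le0.04$. Therefore
$$|I|\,x(v)=(y_2-y_1-e)-\rho\,(y_4-y_3-e')$$
is within $0.1$ of $y_2+y_3-y_1-y_4-3/2$.

It follows that $x(v)>0$ exactly for the elements counted by (3), and all of them have the same known value of $x(v)$. Subtract $x(\bot)^+$, found by range counting, from $D_{EM}$ and divide by this value. The result is (3).

We have answered four-set disjointness in time $\tilde O(N^\delta)$ with space $\tilde O(N^\sigma)$. Conj. 1 gives $\sigma\ge4-4\delta$. □

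**Proof of Thm. 5 (3).** *A small universe.* First consider $m$ subsets of $[u]$. For a set $S$, form a permutation of $[2u]$ whose first half contains $2e-1$ for each $e\in S$ and $2e$ for each $e\notin S$. Let $Y$ concatenate these permutations for all the sets and their complements. Let $X$ consist of two copies of every odd value. The column is $YXYYY$, of length $O(mu)$.

Given $S_1,\dots,S_4$, cut the column at the midpoints of the permutations of $[u]\setminus S_1$, $S_2$, $S_3$ and $[u]\setminus S_4$, in the four successive copies of $Y$. Let $I$ lie between the first two cuts and $J$ between the last two. With $y_j$ the indicator of $e\in S_j$, counting gives
$$x(2e-1)=-x(2e)=\frac{y_1+y_2}{|I|}+\frac{y_3+y_4-1}{|J|}.$$
Hence $D_{KS}=D_{CH}$, and this value equals $2/|I|+1/|J|$ exactly when the four sets have a common element.

*General families.* Fix $0<\gamma<1$ and $\epsilon>0$, and put $u=N^{4\gamma/3+\epsilon}$. A query that names a set of size at most $N^\gamma$ is answered by scanning that set.

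Call an element *rare* if its frequency $f_e$ is at most $N/u$. Store every quadruple of sets that share a rare element. Their number is at most
$$\sum_{e\text{ rare}}f_e^4\le N(N/u)^3=N^{4(1-\gamma)-3\epsilon}.$$
There remain at most $N^{1-\gamma}$ large sets and at most $u$ elements that are not rare. The construction above handles them with a column of length $O(N^{1+\gamma/3+\epsilon})$.

Suppose that $1\le\sigma<4-16\delta/3$. At $\gamma=3\delta/(3-\delta)$ we have
$$\delta(1+\gamma/3)=\gamma\qquad\text{and}\qquad\sigma(1+\gamma/3)<4(1-\gamma).$$
Take $\gamma$ slightly larger and $\epsilon$ sufficiently small. The query time is then $\tilde O(N^\gamma)$, and the space is $O(N^{4(1-\gamma)-\epsilon'})$ for some $\epsilon'>0$. Moreover $4(1-\gamma)>1$. This contradicts Conj. 1. □

## 6 RELATED WORK

**Attribute recommendation.** The task comes from SeeDB [17] and TopKAttr [18], and our four metric functions come from AFFAIR [2]. Those systems accept arbitrary predicates and need no index. We restrict the predicates and obtain exact answers whose cost does not depend on the gaps between scores.

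**Range queries.** Block tables and the separation of frequent values are standard for range mode [5, 14]. Encoding sets by prefixes of permutations also appears in the range mode reduction of Chan et al. [5]. Duraj et al. [8] relate the counting of equal pairs between two ranges, which underlies the Euclidean case, to triangle problems. Goldstein et al. [12] use set disjointness over small universes to prove conditional bounds for range mode.

Range summaries [1] return approximate quantiles and heavy hitters, and so give additive approximations to the KS-test and the Chebyshev distance. Set-difference range queries [9] compare two ranges at a cost that grows with the size of their difference. The incremental KS-test [7] follows windows that change one row at a time.

**Techniques.** Storing earlier queries as certificates, and inferring the answer when too many candidates survive, is the idea of the cell-probe structure of Larsen and Williams [15], refined in [4]. Sec. 3 develops it for real-valued maxima with changing normalization, and bounds the computation as well as the probes. Treating the query as a random member of the sample is backward analysis [6, 16]. Comparing indices at all dyadic distances is familiar from monotonicity testing [10]. The Chebyshev count follows Jarník's argument for convex lattice polygons [13].

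## 7 CONCLUSION

For time windows, exact attribute recommendation under all four metric functions can be done in sublinear time with a near-linear index. Under the Strong Set Disjointness conjecture, the Earth Mover trade-off is optimal up to subpolynomial factors for query times up to $n^{2/3}$, and the Euclidean distance is strictly the easiest of the four at near-linear space. The bounds for the KS-test and the Chebyshev distance are not matched, nor is the Earth Mover bound at near-linear space. Closing these gaps and reducing the preprocessing time remain open.

## REFERENCES

[1] P. Afshani, P. Cheng, A. Basu Roy, and Z. Wei. 2023. On Range Summary Queries. arXiv:2305.03180.

[2] Anonymous. Efficient Approximation Framework for Attribute Recommendation (Technical Report). Manuscript for SIGMOD '24.

[3] P. Bille, I. L. Gørtz, S. Mozes, T. A. Steiner, and O. Weimann. 2022. The Fine-Grained Complexity of Episode Matching. In *CPM*.

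[4] D. Chakraborty, L. Kamma, and K. G. Larsen. 2018. Tight Cell Probe Bounds for Succinct Boolean Matrix-Vector Multiplication. In *STOC*.

[5] T. M. Chan, S. Durocher, K. G. Larsen, J. Morrison, and B. T. Wilkinson. 2014. Linear-Space Data Structures for Range Mode Query in Arrays. *Theory Comput. Syst.* 55.

[6] K. L. Clarkson and P. W. Shor. 1989. Applications of Random Sampling in Computational Geometry, II. *Discrete Comput. Geom.* 4.

[7] D. M. dos Reis, P. Flach, S. Matwin, and G. Batista. 2016. Fast Unsupervised Online Drift Detection Using Incremental Kolmogorov-Smirnov Test. In *SIGKDD*.

[8] L. Duraj, K. Kleiner, A. Polak, and V. Vassilevska Williams. 2020. Equivalences between Triangle and Range Query Problems. In *SODA*.

[9] D. Eppstein, M. T. Goodrich, and J. A. Simons. 2013. Set-Difference Range Queries. arXiv:1306.3482.

[10] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. 2000. Spot-Checkers. *J. Comput. Syst. Sci.* 60.

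[11] I. Goldstein, T. Kopelowitz, M. Lewenstein, and E. Porat. 2017. Conditional Lower Bounds for Space/Time Tradeoffs. In *WADS*.

[12] I. Goldstein, M. Lewenstein, and E. Porat. 2019. On the Hardness of Set Disjointness and Set Intersection with Bounded Universe. In *ISAAC*.

[13] V. Jarník. 1926. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24.

[14] D. Krizanc, P. Morin, and M. Smid. 2005. Range Mode and Range Median Queries on Lists and Trees. *Nordic J. Comput.* 12.

[15] K. G. Larsen and R. Williams. 2017. Faster Online Matrix-Vector Multiplication. In *SODA*.

[16] R. Seidel. 1993. Backwards Analysis of Randomized Geometric Algorithms. In *New Trends in Discrete and Computational Geometry*.

[17] M. Vartak, S. Rahman, S. Madden, A. G. Parameswaran, and N. Polyzotis. 2015. SeeDB: Efficient Data-Driven Visualization Recommendations to Support Visual Analytics. *PVLDB* 8, 13.

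[18] C. Wang and K. Chakrabarti. 2018. Efficient Attribute Recommendation with Probabilistic Guarantee. In *SIGKDD*.
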